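# The Cost of Freezing the BFGS Update in ADMM for Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Yamashita generate the proximal matrix of the alternating direction method of multipliers (ADMM) by BFGS updates, and secure convergence by freezing the matrix after finitely many iterations. We ask how much speed is lost if it is frozen arbitrarily late. We consider the minimization of $g(Ax)$ in two or more variables, where $A$ has full column rank, $g$ is $C^3$ with positive definite Hessian, the penalty parameter exceeds the curvature of $g$ at the solution, and a generic spectral condition holds. Let $\rho$ be the local linear rate of exact ADMM. For almost every starting point and initial matrix, the method that is never frozen has rate exactly $\rho$, although its matrices converge to a limit that is exact in only one direction. Every sufficiently late freezing gives a rate below $4\rho/(1+\rho)^2$, whatever the conditioning of $A$. Conversely, there are quadratic problems and open sets of initial data on which every freezing time gives a local rate above $\rho^2/(\rho^2+(1-\rho)^2)$. In this class, therefore, the worst-case effect of late freezing is to square the asymptotic number of iterations per digit, up to constant factors.

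**Keywords:** alternating direction method, variable metric proximal term, BFGS update, local linear rate, limit of quasi-Newton matrices.

## 1 Introduction

We study the convex problem

$$
\text{minimize}\quad g(y)\qquad\text{subject to}\quad Ax-y=0,\quad x\in\mathbb R^n,\ y\in\mathbb R^m. \tag{1.1}
$$

Each iteration of the classical ADMM [8, 10] for (1.1) solves a linear system with the matrix $M=\beta A^\top A$, where $\beta>0$ is the penalty parameter. A proximal term can remove this cost [7, 14]. With the proximal matrix $B_k-M$ and $H_k=B_k^{-1}$, the iteration is

$$
\begin{aligned}
x^{k+1}&=x^k+H_k(A^\top\lambda^k+\beta A^\top y^k-Mx^k),\\
y^{k+1}&=\arg\min_y\Big\{g(y)+\langle\lambda^k,y\rangle+\tfrac\beta2\|Ax^{k+1}-y\|^2\Big\},\\
\lambda^{k+1}&=\lambda^k-\beta(Ax^{k+1}-y^{k+1}).
\end{aligned}\tag{1.2}
$$

Gu and Yamashita [12, 13] obtain $B_k$ from BFGS updates for the fixed matrix $M_\delta=M+\delta I$. The theory of variable metric ADMM [11, 12, 14] restricts the variation of the proximal matrices, and [12] meets this restriction by stopping the updates at an index $\bar k$. A small $\bar k$ is said to be inefficient because $B_{\bar k}$ is still far from $M_\delta$ [12, Remark 2.3]. The choice of $\bar k$ is tested numerically for a limited memory variant in [13].

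This raises a question: *does a sufficiently large $\bar k$ recover the speed of the method that is never frozen, and if not, how much can be lost?*

Quasi-Newton matrices need not approach the Hessian even when the iterates converge superlinearly [6]. Ge and Powell [9] proved that the BFGS matrices nevertheless converge in unconstrained minimization with unit steps. Boggs and Tolle [2] studied the limits along general sequences of steps. Conn, Gould and Toint [5] obtained convergence to the Hessian for the symmetric rank-one update with uniformly independent steps. Local rates of ADMM with a fixed metric are analyzed in [3, 16]. These results do not say how well the limit matrix performs as a fixed proximal matrix.

Let $r(B)$ be the local linear rate of (1.2) with $B_k\equiv B$, and let $\rho=r(M_\delta)$. For $\delta=0$ this is the rate of exact ADMM. Our results use Assumption 2.1, which requires full column rank, a smooth $g$ with positive definite Hessian, a penalty above the curvature at the solution, and a generic spectral condition. The contributions are the following.

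1. For almost every initial datum, the unfrozen method has rate exactly $\rho$, and $B_k\to B_\infty$ with $\operatorname{rank}(B_\infty-M_\delta)=n-1$.

2. For almost every initial datum,
$$
\rho\le\lim_{\bar k\to\infty}r(B_{\bar k})<\frac{4\rho}{(1+\rho)^2}=1-\Big(\frac{1-\rho}{1+\rho}\Big)^2 .
$$
The bound involves neither $n$, nor $B_0$, nor the condition number of $A$.

3. For $\delta=0$, every $n\ge2$ and every $\rho\in(\frac12,1)$, there is a quadratic problem with an open set of initial data on which $r(B_{\bar k})>\rho^2/(\rho^2+(1-\rho)^2)$ for all $\bar k$. Hence the bound on $1-r$ in item 2 is sharp within a factor of five.

Both bounds come from the secant equation $(B_k-M_\delta)s_{k-1}=0$, where $s_k=x^{k+1}-x^k$. It gives

$$
(B_k-M_\delta)s_k=(B_k-M_\delta)(s_k-\rho s_{k-1}).
$$

The update therefore acts like the momentum term of the heavy ball method [17], even after the matrices have practically stopped changing. Freezing removes this momentum.

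Section 2 states the algorithm and computes $r(B)$. Section 3 proves items 1 and 2, and Section 4 proves item 3. Section 5 concludes.

## 2 ADMM with a frozen BFGS update

### 2.1 The algorithm and the assumptions

The following is Algorithm 1 of [12] with full memory and no proximal term in $y$.

> **Algorithm 1.** Choose $\beta>0$, $\delta\ge0$, $\bar k\in\{1,2,\dots,\infty\}$, and a *datum* $(x^0,y^0,\lambda^0,H_0)$ with $0\prec H_0\prec M_\delta^{-1}$. For $k=0,1,\dots$:
>
> 1. Perform (1.2), and set $s_k=x^{k+1}-x^k$ and $l_k=M_\delta s_k$.
> 2. If $k<\bar k$ and $s_k\ne0$, set
> $$H_{k+1}=\Big(I-\frac{s_kl_k^\top}{s_k^\top l_k}\Big)H_k\Big(I-\frac{l_ks_k^\top}{s_k^\top l_k}\Big)+\frac{s_ks_k^\top}{s_k^\top l_k}.$$
> Otherwise set $H_{k+1}=H_k$.

"Almost every" refers to Lebesgue measure on the open set of data. A *run* has $\bar k=\infty$ unless it is called frozen. The run frozen at $\bar k$ keeps the matrix $B_{\bar k}$ of the unfrozen run with the same datum.

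For differentiable $g$ we have $\lambda^k=-\nabla g(y^k)$ for $k\ge1$. With a constant matrix $B$, (1.2) is thus a map of $(x,y)$. We define $r(B)$ as the spectral radius of its Jacobian at the solution.

**Assumption 2.1.**

(i) $n\ge2$, $A$ has full column rank, $g\in C^3(\mathbb R^m)$ has $\nabla^2g\succ0$ everywhere, and (1.1) has a solution $(x^*,y^*)$.

(ii) $\nabla^2g(y^*)\prec\beta I$.

(iii) The nonzero eigenvalues of the Jacobian for $B=M_\delta$ are simple, and no eigenvector of $\nabla^2g(y^*)$ lies in $\ker A^\top$.

This assumption is in force throughout Sections 2 and 3.

**Remark 2.2.** Parts (i) and (ii) hold for the averaged logistic loss with $\beta>1/(4m)$ whenever $n\ge2$, $A$ has full column rank and a minimizer exists.

For fixed $A,\beta,\delta$, part (iii) holds for almost every admissible value of $\nabla^2g(y^*)$. Each of its two conditions fails only on an algebraic set, so it suffices to satisfy each once. The second holds for a generic matrix because $\ker A^\top\ne\mathbb R^m$. For the first, take a Hessian that is diagonal in a basis of left singular vectors of $A$. The Jacobian in (2.3) below then splits into blocks of order at most two. Each block has distinct eigenvalues, and its nonzero eigenvalues vary with its own diagonal entry.

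### 2.2 Normalized form

Let $\lambda^*=-\nabla g(y^*)$, so that $A^\top\lambda^*=0$. Replace $x,y,A,H_k$ by

$$
M_\delta^{1/2}(x-x^*),\qquad \sqrt\beta\,(y-y^*),\qquad \sqrt\beta\,AM_\delta^{-1/2},\qquad M_\delta^{1/2}H_kM_\delta^{1/2}.
$$

Subtract from $g$ its linearization at $y^*$, and express the result in the new variable. Put $u=-(\lambda-\lambda^*)/\sqrt\beta$ and $\Delta=\delta M_\delta^{-1}$. Then the solution is the origin, and

$$
A^\top A+\Delta=I,\qquad \nabla g(0)=0,\qquad 0\prec Q:=\nabla^2g(0)\prec I .
$$

For a normalized matrix $H=B^{-1}$, write $E=I-H$ and $T=B-I=E(I-E)^{-1}$. Let $P_s$ be the orthogonal projector onto $s^\perp$. Algorithm 1 becomes

$$
\begin{aligned}
x^{k+1}&=\Delta x^k+A^\top(y^k-u^k)-T_ks_k,\\
y^{k+1}+u^{k+1}&=Ax^{k+1}+u^k,\qquad u^{k+1}=\nabla g(y^{k+1}),
\end{aligned}\tag{2.1}
$$

and the BFGS update becomes

$$
E_{k+1}=P_{s_k}E_kP_{s_k}. \tag{2.2}
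$$

In particular, $0\preceq E_k\preceq\|E_0\|I\prec I$. The first inequality is the order property proved in [13].

### 2.3 The rate of a constant matrix

Set

$$
v=(I-Q^2)^{1/2}y,\qquad w=(x,v),\qquad N=Q(I+Q)^{-1},\qquad C=(I-2N)^{1/2}A .
$$

Here $0\prec N\prec\frac12I$. For $k\ge1$, (2.1) has the form $w^{k+1}=\Phi(w^k,E_k)$, where $\Phi$ is $C^2$ and $\Phi(0,E)=0$. The Jacobian $L(E)=D_w\Phi(0,E)$ is the linear map $w\mapsto w^+$ defined by

$$
x^+=\Delta x+C^\top v-T(x^+-x),\qquad v^+=Nv+Cx^+ . \tag{2.3}
$$

Equivalently, $L(E)=K^{-1}\Sigma$, where

$$
K=\begin{pmatrix}I+T+C^\top N^{-1}C&-C^\top N^{-1}\\-N^{-1}C&N^{-1}\end{pmatrix}\succ0,\qquad
\Sigma=\begin{pmatrix}\Delta+T&0\\0&I\end{pmatrix}\succeq0 . \tag{2.4}
$$

For $\xi\ge\frac12$ define

$$
\Gamma(\xi)=I-\xi^{-1}\Delta-C^\top(\xi I-N)^{-1}C .
$$

This function is nondecreasing in the semidefinite order. Substitution gives

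$$
\Gamma(\tfrac12)=-I,\qquad \Gamma(1)=A^\top QA\succ0. \tag{2.5}
$$

**Lemma 2.3.** *Let $0\preceq E\prec I$. Then $L(E)$ is diagonalizable with eigenvalues in $[0,1)\setminus\{\frac12\}$, and $\frac12<\rho\le r(B)<1$. For $\xi\ge\frac12$,*

$$
r(B)<\xi\iff\Gamma(\xi)-(\xi^{-1}-1)T\succ0 . \tag{2.6}
$$

*The same equivalence holds with $\le$ and $\succeq$.*

*Proof.* By (2.4), $L(E)$ is self-adjoint and positive semidefinite in the inner product defined by $K$. Thus $r(B)<\xi$ if and only if $\xi K-\Sigma\succ0$, and likewise for the weak inequalities. For $\xi\ge\frac12$, the lower right block of $\xi K-\Sigma$ is positive definite, with Schur complement $\xi[\Gamma(\xi)-(\xi^{-1}-1)T]$. This proves the equivalences.

By (2.5), the complement is negative definite at $\xi=\frac12$ and positive definite at $\xi=1$. Hence $\frac12$ is not an eigenvalue and $\frac12<r(B)<1$. Finally, $\rho\le r(B)$ follows from (2.6) and $T\succeq0$. ∎

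## 3 The limit of the BFGS matrices

We first classify the possible asymptotic behaviors of a run. We then show that the unstable ones occur only for a null set of data. The letter $c$ denotes a positive constant that may change between lines.

### 3.1 Preliminaries

Let $\gamma_k=\|T_ks_k\|/\|s_k\|$, with $\gamma_k=0$ if $s_k=0$. The first assertion below is the classical estimate behind the local theory of quasi-Newton methods [4, 6].

**Lemma 3.1.** *Every run satisfies $\sum_k\gamma_k^2<\infty$ and $w^k\to0$. Every frozen run satisfies $\limsup_k\|w^k\|^{1/k}\le r(B_{\bar k})$.*

*Proof.* By (2.2), $\operatorname{tr}E_k-\operatorname{tr}E_{k+1}=s_k^\top E_ks_k/\|s_k\|^2$. Since $T_k^2\preceq(1-\|E_0\|)^{-2}E_k$, the numbers $\gamma_k^2$ are summable.

Put $z^k=y^k+u^k$, $d_k=\|z^{k+1}-z^k\|$ and $W_k=\|z^k\|^2+\|x^k\|_\Delta^2$, where $\|x\|_\Delta^2=x^\top\Delta x$. From (2.1),

$$
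\langle z^{k+1},z^k-z^{k+1}\rangle=\langle u^k,y^k\rangle+\langle x^{k+1},(\Delta+T_k)s_k\rangle .
$$

Therefore

$$
W_k-W_{k+1}=d_k^2+\|s_k\|_\Delta^2+2\langle u^k,y^k\rangle+2\langle x^{k+1},T_ks_k\rangle. \tag{3.1}
$$

By monotonicity of $\nabla g$, the map $y+\nabla g(y)\mapsto\nabla g(y)$ is nonexpansive. Since $Ax^{k+1}=z^{k+1}-u^k$, we obtain for $k\ge2$

$$
\|s_k\|^2\le2d_k^2+2d_{k-1}^2+\|s_k\|_\Delta^2,\qquad \|x^{k+1}\|^2\le2(W_k+W_{k+1}).
$$

The last term of (3.1) is at most $\frac14\|s_k\|^2+4\gamma_k^2\|x^{k+1}\|^2$ in absolute value. With $V_k=W_k+\frac12d_{k-1}^2$, it follows that

$$
V_{k+1}+2\langle u^k,y^k\rangle\le V_k+8\gamma_k^2(V_k+V_{k+1}).
$$

Thus $V_k$ is bounded and $\langle\nabla g(y^k),y^k\rangle\to0$. Strict convexity gives $y^k\to0$. Then $Ax^{k+1}\to0$ by (2.1), so $w^k\to0$.

For a frozen run and $k\ge\bar k$, (3.1) shows that $W_k+\|x^k\|^2_{T_{\bar k}}$ decreases by at least $2\langle u^k,y^k\rangle$. Again $w^k\to0$. The rate follows from $w^{k+1}=L(E_{\bar k})w^k+o(\|w^k\|)$. ∎

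Let $\mathcal E$ be the manifold of symmetric matrices of rank $n-1$ with $0\preceq E\prec I$. Put $\mathcal X=\mathbb R^{n+m}\times\mathcal E$. Call a run *regular* if $s_k\neq0$ for all $k\ge0$ and $E_k\in\mathcal E$ for all $k\ge1$.

**Lemma 3.2.** *Almost every datum generates a regular run. If $Z\subset\mathcal X$ is a null set, then almost every run satisfies $(w^k,E_k)\notin Z$ for all $k\ge1$.*

*Proof.* A $C^1$ map whose derivative is surjective almost everywhere pulls null sets back to null sets. It suffices to verify this property for the first step and for a general step, each off a null set.

*First step.* For fixed $(u^0,E_0)$, the map $(x^0,y^0)\mapsto(x^1,s_0)$ is an affine surjection. For fixed $x^1$, the map $u^0\mapsto y^1$ is a diffeomorphism. For $s_0\ne0$, the map $(s_0,E_0)\mapsto E_1$ is a submersion into $\mathcal E$, because $s_0$ moves the kernel freely and $E_0$ moves the restriction to $s_0^\perp$ freely. So the first step is a submersion where $s_0\ne0$.

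*General step.* For fixed $(y,E)$, the map $x\mapsto s$ is an affine bijection, so we may use the coordinates $(s,y,E)$ on $\mathcal X$. Discard the null set where $s\perp\ker E$. On its complement, $E^+=P_sEP_s$ belongs to $\mathcal E$.

With $e=(\Delta+T)s$, equation (2.1) reads

$$
A^\top Ax^+=A^\top(y-\nabla g(y))-e,\qquad y^++\nabla g(y^+)=Ax^++\nabla g(y).
$$

Since $\nabla^2g\succ0$, the map $(e,y)\mapsto(x^+,y^+)$ is a local diffeomorphism. It remains to prove that $(s,E)\mapsto(e,E^+)$ has a nonsingular derivative almost everywhere.

Fix $E^+$, and choose an orthonormal basis in which $E^+=\operatorname{diag}(0,S)$, with $0\prec S\prec I$. Its preimages are

$$
s=te_1,\quad t\ne0,\qquad E=\begin{pmatrix}b^\top S^{-1}b&b^\top\\b&S\end{pmatrix},
$$

and $(E^+,t,b)$ are local coordinates. Write $Te_1=(\phi,f)$, where $\phi\ge0$. The relations $E(e_1+Te_1)=Te_1$ and $Te_1\perp\ker E$ give

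$$
b=\frac{(I-S)f}{1+\phi},\qquad \phi(1+\phi)=f^\top(S^{-1}-I)f .
$$

Thus $b\mapsto Te_1$ is a local diffeomorphism into one sheet of a two-sheeted hyperboloid.

Since $e=t(\Delta e_1+Te_1)$, its derivative in $(t,b)$ is singular exactly when $\Delta e_1+Te_1$ is tangent to this sheet. Writing $\Delta e_1=(a,a')$, the tangency condition is

$$
a(1+2\phi)-\phi-2f^\top(S^{-1}-I)a'=0 .
$$

This is a nontrivial affine equation in $(\phi,f)$, so it holds on a null subset of the sheet. Fubini's theorem completes the proof. ∎

### 3.2 Asymptotic behavior of a run

The next proof begins with a standard dichotomy for square-summable perturbations of linear recurrences; compare [1].

**Lemma 3.3.** *Every regular run satisfies one of the following.*

*(I) $\|w^{k+1}\|/\|w^k\|\to0$, $\|s_k\|/\|w^k\|\to1$, and $E_{k+1}-E_k\to0$.*

*(II) There is an eigenvector $\bar w=(\bar x,\bar v)$ of $L(0)$, with eigenvalue $\sigma>0$ and $\bar x\ne0$, such that*

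$$
w^k=t_k(\bar w+o(1)),\qquad t_{k+1}/t_k\to\sigma,\qquad E_k\to\bar E\in\mathcal E,\qquad \bar E\bar x=0 .
$$

*Proof.* By (2.1), $\|w^{k+1}-L(0)w^k\|\le\theta_k\|w^k\|$ with $\theta_k=c(\gamma_k+\|w^k\|)$. Lemma 3.1 gives $\theta_k\to0$. Hence $w^k$ decays geometrically, and $(\theta_k)\in\ell^2$.

Let $\sigma_1>\dots>\sigma_p\ge0$ be the distinct eigenvalues of $L(0)$. Use a Euclidean norm in which the eigenspaces are orthogonal, adjusting $c$ accordingly. For $i<p$, let $a_k$ and $b_k$ be the norms of the components of $w^k$ in the first $i$ eigenspaces and in the remaining ones. Then

$$
a_{k+1}\ge\sigma_ia_k-\theta_k(a_k+b_k),\qquad b_{k+1}\le\sigma_{i+1}b_k+\theta_k(a_k+b_k).
$$

Fix $\vartheta\in(\sigma_{i+1}/\sigma_i,1)$. There are two alternatives.

- If $a_k\ge b_k$ at a sufficiently large index, this persists, and $b_{k+1}/a_{k+1}\le\vartheta b_k/a_k+c\theta_k$. Hence $(b_k/a_k)$ is eventually square summable.
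- Otherwise $a_k<b_k$ for all large $k$, and $a_k/b_k\le\vartheta a_{k+1}/b_{k+1}+c\theta_k$. Hence $a_k/b_k\le c\sum_{j\ge0}\vartheta^j\theta_{k+j}$, which is square summable.

Take the first $i$ for which the first alternative holds, or $i=p$ if there is none. The distance from $w^k/\|w^k\|$ to the eigenspace of $\sigma=\sigma_i$ is then square summable.

If $\sigma=0$, then (2.4) forces $\delta=0$, and the eigenspace is $\{v=0\}$. This gives the first two limits in (I). The third follows from $\|E_{k+1}-E_k\|\le2\gamma_k$.

If $\sigma>0$, the eigenspace is a line spanned by some $\bar w$. If $\bar x=0$, then (2.3) gives $C^\top\bar v=0$ and $N\bar v=\sigma\bar v$, contrary to Assumption 2.1(iii). So $\bar x\ne0$.

We can now write $w^k=t_k(\bar w+\zeta_k)$ with $(\zeta_k)\in\ell^2$ and $t_{k+1}/t_k=\sigma+O(\theta_k)$. Thus $s_k/t_k-(\sigma-1)\bar x$ is square summable, and so is $\eta_k=\sin\angle(s_k,\bar x)$. By (2.2),

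$$
\|P_{\bar x}(E_{k+1}-E_k)P_{\bar x}\|\le2\eta_k\gamma_k+\eta_k^2,\qquad \|E_{k+1}\bar x\|\le\eta_k\|\bar x\|.
$$

Hence $E_k$ converges to a matrix $\bar E$ with $\bar E\bar x=0$.

Let $\pi_k$ be the product of the $n-1$ positive eigenvalues of $E_k$. The adjugate of $E_k$ is $\pi_k$ times the projector onto the line through $s_{k-1}$, so

$$
\pi_{k+1}=\pi_k\cos^2\angle(s_k,s_{k-1}).
$$

Regularity makes every factor positive, and the squared sines are summable. Thus $\lim\pi_k>0$ and $\bar E\in\mathcal E$. ∎

**Lemma 3.4.** *The data that generate runs of type (I) form a null set.*

*Proof.* Fix $\tau<1$, and consider matrices $0\preceq E\preceq\tau I$. Put $G(E)=\Sigma-\frac12K$. With $L=L(E)$, equation (2.4) gives

$$
4L^\top GL-G=4K(L-\tfrac12I)^2(L+\tfrac12I)\succeq c_0I \tag{3.2}
$$

for some $c_0>0$, by Lemma 2.3 and compactness. Moreover, $G(E)$ is positive on a dominant eigenvector of $L(E)$.

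Let $\varepsilon\in(0,\frac12)$. Let $Z$ be the Borel set of states in $\mathcal X$ with $\|E\|\le\tau$ whose forward orbits are regular and satisfy, at every step,

$$
\|w^k\|\le\varepsilon,\quad\|w^{k+1}\|\le\varepsilon\|w^k\|,\quad\|s_k\|\ge\tfrac12\|w^k\|,\quad\|E_{k+1}-E_k\|\le\varepsilon .
$$

We show that $Z$ is null for small $\varepsilon$. Take two orbits starting in $Z$, indexed from $0$, with $E_0=\tilde E_0$. Put

$$
d_k=w^k-\tilde w^k,\qquad t_k=\max\{\|w^k\|,\|\tilde w^k\|\},\qquad p_k=t_k\|E_k-\tilde E_k\|.
$$

Since $\Phi$ is $C^2$ and $\Phi(0,E)=0$,

$$
\|d_{k+1}-L(E_k)d_k\|\le c(\varepsilon\|d_k\|+p_k).
$$

For nonzero vectors, $\|P_s-P_{\tilde s}\|\le\|s-\tilde s\|/\max\{\|s\|,\|\tilde s\|\}$. Hence (2.2) gives

$$
p_{k+1}\le\varepsilon\big(p_k+4\|d_k\|+4\|d_{k+1}\|\big)\le c\varepsilon(\|d_k\|+p_k).
$$

The constants depend only on the problem and on $\tau$. For $V_k=d_k^\top G(E_k)d_k-\Lambda p_k^2$, these estimates and (3.2) yield

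$$
4V_{k+1}-V_k\ge(c_0-c\varepsilon)\|d_k\|^2-cp_k\|d_k\|+(\Lambda-c)p_k^2-c\Lambda\varepsilon^2(\|d_k\|^2+p_k^2).
$$

Choose $\Lambda$ large and then $\varepsilon$ small, so that the right side is nonnegative. Then

$$
d_0^\top G(E_0)d_0=V_0\le4^kV_k\le c(4\varepsilon^2)^k\to0 .
$$

For fixed $E$, the section of $Z$ therefore meets each line parallel to a dominant eigenvector of $L(E)$ at most once. By Fubini's theorem, $Z$ is null.

A run of type (I) with $\|E_0\|\le\tau$ eventually enters $Z$. Apply Lemma 3.2 along a sequence $\tau\uparrow1$. ∎

The next lemma contains the momentum effect. The passage from an unstable eigenvalue to a null set is the center-stable manifold argument [18], used in optimization in [15]. We give it directly because our map need not be a local diffeomorphism at its fixed points.

**Lemma 3.5.** *Almost every run is of type (II) and satisfies, with $\bar T=\bar E(I-\bar E)^{-1}$,*

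$$
\Gamma(\xi)\succ\frac{(1-\xi)(\xi-\sigma)}{\xi^2}\,\bar T\qquad\text{for all }\xi\in(\max\{\sigma,\tfrac12\},1]. \tag{3.3}
$$

*Proof.* By Lemmas 3.2–3.4, almost every run is of type (II). Fix one of the finitely many eigenlines, a vector $\bar w$ spanning it, and a linear functional $\ell$ with $\ell(\bar w)=1$. Write $w=t\omega$ with $\ell(\omega)=1$.

The function

$$
t^{-1}\Phi(t\omega,E)=\int_0^1D_w\Phi(\alpha t\omega,E)\,\omega\,d\alpha
$$

extends to a $C^1$ function at $t=0$. Let $\bar E\in\mathcal E$ satisfy $\bar E\bar x=0$. Then $L(\bar E)\bar w=\sigma\bar w$, and the corresponding step $\bar s=(\sigma-1)\bar x$ is nonzero. In the coordinates $(t,\omega,E)$, the algorithm therefore extends to a $C^1$ map $\Psi$ near the fixed point $(0,\bar w,\bar E)$. Every run of type (II) converges to such a point.

*An unstable eigenvalue.* Suppose that (3.3) fails. It holds at $\xi=1$ by (2.5). By continuity, there are $\xi\in(\max\{\sigma,\frac12\},1)$ and $\dot x\ne0$ such that

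$$
\xi\,\Gamma(\xi)\dot x+(1-\sigma/\xi)(\xi-1)\bar T\dot x=0. \tag{3.4}
$$

Define

$$
\dot v=\xi(\xi I-N)^{-1}C\dot x,\qquad \dot s=(\xi-1)\dot x,\qquad
\dot E=-\frac\sigma\xi\,\frac{\bar E\dot s\bar s^\top+\bar s\dot s^\top\bar E}{\|\bar s\|^2}.
$$

The matrix $\dot E$ is tangent to $\mathcal E$, since $\bar s^\top\dot E\bar s=0$. The corresponding variation of $T$ is $\dot T=(I+\bar T)\dot E(I+\bar T)$, so $\dot T\bar s=-(\sigma/\xi)\bar T\dot s$.

Differentiate (2.3) at $(\bar w,\bar E)$ in the direction $(\dot x,\dot v,\dot E)$. This gives

$$
(I+\bar T)\dot x^+=(\Delta+\bar T)\dot x+C^\top\dot v+(\sigma/\xi)\bar T\dot s,\qquad \dot v^+=N\dot v+C\dot x^+ .
$$

By (3.4), the solution is $\dot x^+=\xi\dot x$ and $\dot v^+=\xi\dot v$. In particular, the variation of the step is $\dot s$. Since $P_{\bar s}\dot EP_{\bar s}=0$, differentiating (2.2) gives

$$
\dot E^+=-\frac{\bar E\dot s\bar s^\top+\bar s\dot s^\top\bar E}{\|\bar s\|^2}=\frac\xi\sigma\dot E .
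$$

Thus $\xi/\sigma>1$ is an eigenvalue of the Jacobian of $(w,E)\mapsto(\sigma^{-1}L(E)w,P_sEP_s)$, where $s$ is the step in (2.3). The restriction of $\Psi$ to the invariant set $t=0$ is this map modulo scaling of $w$. The scaling direction has eigenvalue $1$, so $\xi/\sigma$ is also an eigenvalue of $J=D\Psi(0,\bar w,\bar E)$.

*A null set.* In a chart, split the space into the invariant subspaces $X_1\ne\{0\}$ and $X_2$ of $J$ for eigenvalues of modulus $>1$ and $\le1$. Choose norms so that $J$ expands $X_1$ by at least $a$ and has norm at most $b$ on $X_2$, where $a>b>1$. Use the maximum norm on the sum.

On a small ball $U$ around the fixed point, $\Psi-J$ has Lipschitz constant $\varepsilon<(a-b)/2$. Consider two orbits that stay in $U$. If their difference is at least as large in $X_1$ as in $X_2$, this property persists, and the difference grows by a factor of at least $a-\varepsilon>1$ per step. It must therefore be zero. Hence the points whose orbits stay in $U$ form a Lipschitz graph over a subset of $X_2$, which is a null set.

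Countably many such balls cover the fixed points that violate (3.3). A run converging to one of these points eventually lies in one of the corresponding null sets. Lemma 3.2 finishes the proof. ∎

### 3.3 Rates of the unfrozen and frozen methods

We state the main theorem in the original variables.

**Theorem 3.6.** *Suppose that Assumption 2.1 holds, and let $\rho=r(M_\delta)$. For almost every datum, the following statements hold.*

*(a) The unfrozen run satisfies*

$$
\frac{\|(x^{k+1}-x^*,\,y^{k+1}-y^*)\|}{\|(x^k-x^*,\,y^k-y^*)\|}\to\rho .
$$

*(b) Its matrices converge to a limit $B_\infty$ with $\operatorname{rank}(B_\infty-M_\delta)=n-1$ and*

$$
0\preceq B_\infty-M_\delta\prec\frac{4\rho}{(1-\rho)^2}A^\top\nabla^2g(y^*)A .
$$

*In particular, $B_\infty\prec\big(\frac{1+\rho}{1-\rho}\big)^2M_\delta$.*

*(c) The local rates of the frozen runs satisfy*

$$
\rho\le\lim_{\bar k\to\infty}r(B_{\bar k})=r(B_\infty)<\frac{4\rho}{(1+\rho)^2}.
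$$

*(d) If $g$ is quadratic, then for every finite $\bar k$ the error ratio in (a) tends to $r(B_{\bar k})$ along the run frozen at $\bar k$.*

*Proof.* Take a run as in Lemma 3.5. If $\sigma<\rho$, then (3.3) at $\xi=\rho$ gives $\Gamma(\rho)\succ0$. This contradicts (2.6) with $T=0$. Hence $\sigma=\rho$, and Lemma 3.3 proves (a) and the convergence and rank statements in (b).

Put $\xi_0=2\rho/(1+\rho)$ and $\xi_1=4\rho/(1+\rho)^2$. Then $\rho<\xi_0<\xi_1<1$, and

$$
\frac{(1-\xi_0)(\xi_0-\rho)}{\xi_0^2}=\frac{(1-\rho)^2}{4\rho}=\frac1{\xi_1}-1 .
$$

By (3.3) and the monotonicity of $\Gamma$,

$$
\frac{(1-\rho)^2}{4\rho}\,\bar T\prec\Gamma(\xi_0)\preceq\Gamma(\xi_1)\preceq\Gamma(1)=A^\top QA\prec I .
$$

Undoing the normalization gives the inequalities in (b). The comparison with $\Gamma(\xi_1)$, together with (2.6), gives $r(B_\infty)<\xi_1$. Lemma 2.3 and continuity of the spectral radius then give (c).

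For quadratic $g$, we have $\Phi(w,E)=L(E)w$. For each $E$, the vectors with no component in the dominant eigenspace of $L(E)$ form a proper subspace. These subspaces together form a null subset of $\mathcal X$, which almost every run avoids at all times by Lemma 3.2. Since $L(E)$ is diagonalizable with nonnegative eigenvalues, (d) follows. ∎

**Remark 3.7.** The number $\big(\frac{1+\rho}{1-\rho}\big)^2$ in (b) is the condition number at which the optimally tuned heavy ball method has rate $\rho$ on quadratics [17].

**Remark 3.8.** The theorem also applies to scalar initial matrices for generic data matrices. Let $\delta=0$, and let $W$ be invertible. Running the algorithm on $AW$ with $H_0=\gamma^{-1}I$ is equivalent to running it on $A$ with $H_0=\gamma^{-1}WW^\top$. The map $W\mapsto WW^\top$ is a submersion. The conclusions therefore hold for almost every starting point and almost every $W$ with $\beta\|AW\|^2<\gamma$.

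## 4 A separable quadratic model on which freezing is always slow

We now show that the squaring in Theorem 3.6(c) occurs. The example uses the initial matrix $B_0=1.01\lambda_{\max}(M)I$ from the experiments in [12].

**Theorem 4.1.** *Let $n\ge2$, $\rho\in(\frac12,1)$, $\beta=1$ and $\delta=0$. There is a problem with diagonal $A$ and separable quadratic $g$ that satisfies Assumption 2.1 and on which exact ADMM has rate $\rho$. It has a nonempty open set $\mathcal U$ of data, containing a datum with $B_0=1.01\lambda_{\max}(M)I$, with the following properties.*

*(a) For every datum in $\mathcal U$, the unfrozen run has rate $\rho$, and $B_k$ converges geometrically.*

*(b) For every datum in $\mathcal U$ and every finite $\bar k$,*

$$
r(B_{\bar k})>\xi_*:=\frac{\rho^2}{\rho^2+(1-\rho)^2}.
$$

*For almost every datum in $\mathcal U$, each frozen run has exactly the rate $r(B_{\bar k})$.*

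*Proof.* Let $\kappa=\rho/(1-\rho)$. Choose $\rho=\rho_1>\rho_2>\dots>\rho_n>\frac12$, all close to $\rho$, and take

$$
g(y)=\frac12\sum_{i=1}^n(\rho_i^{-1}-1)y_i^2,\qquad
A=\operatorname{diag}\big(1.01^{-1/2},\sqrt{1-\rho},\dots,\sqrt{1-\rho}\big),\qquad B_0=I .
$$

After normalization, $A=I$, $N=\operatorname{diag}(1-\rho_i)$ and $C=\operatorname{diag}(\alpha_i)$, where $\alpha_i^2=2\rho_i-1$. Also $E_0=\operatorname{diag}(\frac1{101},\rho,\dots,\rho)$. The nonzero eigenvalues of $L(0)$ are the $\rho_i$, so Assumption 2.1 holds.

Start from $x^0=e_1$ and $y^0=\lambda^0=0$. The first two steps are nonzero and parallel to $e_1$. They give

$$
E_1=E_2=\bar E:=\operatorname{diag}(0,\rho,\dots,\rho),\qquad w^2\parallel\bar w:=(\alpha_1e_1/\rho,\ e_1).
$$

We prove that $(\bar w,\bar E)$ is stable modulo scaling of $w$.

*Coordinates.* Scale $w$ so that $v_1=1$, and write $x=(x_1,x')$ and $v=(1,v')$. Matrices in $\mathcal E$ near $\bar E$ have the form

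$$
E=(\eta,-I)^\top S\,(\eta,-I),
$$

with $\eta\in\mathbb R^{n-1}$ and $S$ near $\rho I$. Their kernel is spanned by $(1,\eta)$. Put $\zeta=(x_1-\alpha_1/\rho,\,x',\,v',\,\eta)$. Every point $(\zeta,S)=(0,S)$ is fixed by the scaled iteration.

At $(0,\rho I)$, to first order, $Ts=(0,\kappa(s'-\eta s_1))$, where $s=(s_1,s')$ now denotes the components of the step. The update gives $\eta^+=s'/s_1$. It follows that the first component of $\zeta^+$ has zero derivative.

Let $\bar s_1=\alpha_1(\rho-1)/\rho$, and index the entries of $\eta$ by $i=2,\dots,n$. Put $h_i=\eta_i\bar s_1/\rho$. The remaining derivative splits into blocks, each equal to $\rho^{-1}$ times the linear map

$$
\begin{aligned}
x_i^+&=\alpha_iv_i-\kappa(x_i^+-x_i-\rho h_i),\\
v_i^+&=(1-\rho_i)v_i+\alpha_ix_i^+,\\
h_i^+&=x_i^+-x_i .
\end{aligned}
$$

The eigenvalues of this map are the roots of

$$
\chi_i(\xi)=\xi^2(\xi-\rho_i)+\kappa(\xi-1)(\xi-\rho)(\xi-1+\rho_i).
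$$

*Stability.* At $\rho_i=\rho$ we have

$$
(1-\rho)\chi_i(\xi)=(\xi-\rho)p(\xi),\qquad p(\xi)=\xi^2-\rho(2-\rho)\xi+\rho(1-\rho).
$$

Here $p(\rho)=\rho(1-\rho)^2>0$, $p(-\rho)>0$ and $0<p(0)<\rho^2$. So both roots of $p$ lie in $|\xi|<\rho$.

For $\rho_i$ slightly below $\rho$, two roots of $\chi_i$ remain in this disc, and the third is real and close to $\rho$. Since $\chi_i'>0$ near $\rho$ and $\chi_i(\rho)=\rho^2(\rho-\rho_i)>0$, the third root is also in the disc.

Thus the derivative of $\zeta^+$ with respect to $\zeta$ has spectral radius less than one. In a suitable norm and a neighborhood of $(0,\rho I)$,

$$
\|\zeta^+\|\le\vartheta\|\zeta\|,\qquad \|S^+-S\|\le c\|\zeta\|,\qquad \vartheta<1 .
$$

Orbits starting sufficiently near $(0,\rho I)$ therefore stay arbitrarily near it and converge geometrically to a fixed point. The first two steps depend continuously on the datum. This proves (a) on a neighborhood $\mathcal U$ of our datum, and we may arrange that all $E_k$, $k\ge1$, are as close to $\bar E$ as we wish.

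*The frozen rate.* We have $\xi_*^{-1}-1=\kappa^{-2}$ and $\bar T_{22}=\kappa$. The $(2,2)$ entry of $\Gamma(\xi_*)-(\xi_*^{-1}-1)\bar T$ is therefore

$$
\frac{\xi_*-\rho_2}{\xi_*-1+\rho_2}-\frac1\kappa .
$$

At $\rho_2=\rho$ this is negative, because $(\xi-\rho)/(\xi-1+\rho)$ increases strictly to $1/\kappa$ as $\xi\uparrow1$. It remains negative for $\rho_2$ close to $\rho$. By Lemma 2.3, the rate at $\bar E$ exceeds $\xi_*$, and so does the rate at every nearby matrix. Shrinking $\mathcal U$ proves (b). The final assertion is Theorem 3.6(d). ∎

The two theorems give matching bounds on $1-r$, since

$$
1-\xi_*=\frac{(1-\rho)^2}{\rho^2+(1-\rho)^2}\le5\Big(\frac{1-\rho}{1+\rho}\Big)^2 .
$$

For example, at $\rho=0.99$ the unfrozen method needs about 229 iterations per decimal digit. For almost every datum in $\mathcal U$, every frozen run asymptotically needs more than 22,500. Under the hypotheses of Theorem 3.6, almost every run needs fewer than 91,200 if it is frozen late enough.

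**Remark 4.2.** "Almost every" cannot be removed from Theorem 3.6. In the example, keep the starting point on the first axis and take $E_0=\operatorname{diag}(\frac1{101},\tau,\dots,\tau)$. The lower block is never updated, and $r(B_\infty)\to1$ as $\tau\uparrow1$.

## 5 Conclusions

Under Assumption 2.1 and for almost every datum, ADMM with unending BFGS updates attains the rate of the method that uses $M_\delta$ exactly. Its limit matrix agrees with $M_\delta$ in only one direction. Freezing that matrix sufficiently late at worst squares the asymptotic number of iterations per digit, up to a constant factor. On an open set of data for a quadratic problem, this loss occurs at every freezing time.

The results are asymptotic and do not bound the index from which Theorem 3.6(c) takes effect. The upper bound uses the real spectrum provided by $\beta I\succ\nabla^2g(y^*)$. We have not proved it for smaller penalties, for nonsmooth terms such as the $\ell_1$ norm, or for limited memory updates.
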